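\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vh}{\widehat{v}}
\newcommand{\norminf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\rnd}{rnd}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{\textbf{Componentwise accurate ReLU network inference by randomized mixed precision: the cost in width, depth, and conditioning}}
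\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the cost of computing every neuron of a ReLU network to a prescribed relative accuracy.
For a network of width $n$ and depth $L$, with data and target accuracy of $O(b)$ bits, we give a randomized algorithm that succeeds with high probability and, up to logarithmic factors, uses
$n^2L\min\{b+\log\kappa,\,nb\}$ bit operations.
Here $\kappa$ is the componentwise condition number of the whole network at the given input, and it need not be known.
The cost per weight thus follows the condition number up to a ceiling set by the width, whereas the best choice of a precision for each inner product can cost $\Omega(L)$ bits per weight at constant width.
We complement this bound by a reduction from triangle detection. For logarithmic $b$ and polynomially related $n$, $L$, and $\log\kappa$, it shows that no combinatorial algorithm gains a polynomial factor, unless the Boolean matrix multiplication conjecture fails.
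With fast matrix multiplication, we lower the ceiling from $nb$ to $n^{0.7}b$.
Finally, under the strong exponential time hypothesis, networks that mix ReLU and $\tanh$ neurons have no such ceiling: their cost is essentially quadratic in the depth, even at logarithmic width.
\end{abstract}

\section{Introduction}

Neural networks are stored in very short number formats, and there is a strong incentive to evaluate them in short formats too. The obstacle is that a rounding error made in one layer can be amplified by all the following ones. Worst-case error bounds grow exponentially with the depth, so that a precision that is safe according to these bounds has a number of bits proportional to the depth.

Adaptive methods try to pay for high precision only where it is needed. El Arar, Filip, Mary, and Riccietti~\cite{efmr} bound the componentwise error of a multilayer perceptron by products of the condition numbers of its inner products and activations. They derive an algorithm that evaluates each layer in low precision and then recomputes its ill-conditioned components. Budzinskiy et al.~\cite{lamp} carry this approach over to transformers. Both selection rules are local. They leave out the amplification by later layers, and so they do not control the final error. General purpose evaluators do control it, by raising the precision uniformly~\cite{ziv} or operation by operation~\cite{reval}. In the worst case, however, they are no cheaper than exact arithmetic, which takes about $n^2L^2b$ bit operations for width $n$, depth $L$, and $b$-bit data.

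The question we address is the one behind these works: how much must be paid for an inference that is accurate in every component? For ReLU networks, we prove that
\begin{equation}\label{eq.law}
\Ot\big(n^2L\,\min\{b+\log\kappa,\ nb\}\big)
\end{equation}
bit operations suffice with high probability (Theorem~\ref{thm.main}). The notation $\Ot$ hides logarithmic factors, and $\kappa$ is the condition number of the network as a whole rather than a product of local ones. The probability refers only to the random choices of the algorithm. The $b$-bit weights and input are arbitrary, and preactivations may be zero or exponentially close to zero.

The first term of the minimum is a rigorous form of a classical technique. It combines the expansion of the error in terms of Jacobians~\cite{linn} with its estimation by random perturbations~\cite{vignes,kela}. The second term is the heart of this work, and no assignment of precisions to the inner products can achieve it. We recompute through products of consecutive layers, and we recompute only a few short windows of digits of each number. The key observation is that over any $k$ consecutive layers, the leading digits of all the neurons fall into fewer than $2n$ windows of $O(kb)$ bits.

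Merging many steps into one matrix is the idea of the half-GCD algorithm~\cite{scho}. The closest work we know is that of Bell and Schleimer~\cite{besc}, who use this idea to solve the word problem of mapping class groups deterministically in quasi-linear time. These groups act by piecewise linear maps, but their method relies on the topology of curves. Ours applies to arbitrary weight matrices and has an explicit, conditionally optimal, dependence on the dimension. Several of our tools also have precedents. Frank and Tardos~\cite{frta} exploit the fact that small integer forms see only a few scales of a vector. Windows of digits appear in exact linear algebra~\cite{stor}, bisection with fingerprints in communication complexity~\cite{nisan}, and wrap-around accumulators in quantized inference~\cite{wrap}. Karczmarz, Nadara, and Soko\l owski~\cite{kns} avoid long numbers in a similar spirit for exact shortest paths.

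To summarize, our first contribution is the bound \eqref{eq.law}, together with an improvement of its second term by fast matrix multiplication (Theorem~\ref{thm.fast}). Our second contribution is a pair of conditional lower bounds. For logarithmic $b$, a polynomial improvement of \eqref{eq.law} yields a truly subcubic algorithm for triangle detection (Corollary~\ref{cor.tri}), which is conjectured to require Strassen-like methods. If a curved activation such as $\tanh$ is allowed next to ReLU, then the strong exponential time hypothesis rules out any cost $O(L^{2-\eps})$ at logarithmic width (Theorem~\ref{thm.seth}). This last result is a fine-grained counterpart, for inference, of the separation between ReLU and polynomial activations found for training by Doron-Arad and Mossel~\cite{domo}.

The paper proceeds as follows. Section~\ref{sec.analysis} contains the error analysis behind the first term of \eqref{eq.law}. Section~\ref{sec.algo} develops the algorithm behind the second. The lower bounds are proved in section~\ref{sec.lower}, and section~\ref{sec.concl} discusses limitations.

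\section{Componentwise error analysis with a random probe}\label{sec.analysis}

\subsection{Setting, notations, and cost model}

The network has $L$ layers, and its input and layers have at most $n$ components. Padding with zeros, we take $W_\ell\in\R^{n\times n}$. Biases are carried by a constant neuron, which is counted in $n$. Given the input $h_0$, we let
\[
v_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\relu(v_\ell)=D_\ell v_\ell,\qquad \ell=1,\dots,L,
\]
where $D_\ell$ is diagonal, with $i$th entry $1$ if $(v_\ell)_i>0$ and $0$ otherwise. We set $v_0=h_0$, $D_0=I$, and $N=nL$. Absolute values and inequalities are componentwise, $\circ$ is the componentwise product, and logarithms are in base $2$.

\begin{model}\label{model}
We are given $0<\delta<1/2$ and an integer $b\ge4+\log(N/\delta)$. The entries of $h_0$ and of the $W_\ell$ are integer multiples of $2^{-b}$, and $\norminf{h_0},\norminf{W_\ell}\le2^b$. An inference is \emph{accurate} if it returns floating-point vectors $\vh_\ell$ such that
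\begin{equation}\label{eq.goal}
|\vh_\ell-v_\ell|\le2^{-b}|v_\ell|,\qquad \ell=1,\dots,L.
\end{equation}
\end{model}

Any fixed floating-point format and target accuracy fit this model with $b=O(\log(N/\delta))$. Condition \eqref{eq.goal} forces all signs and zeros to be exact, and it gives the same relative accuracy on $h_\ell$.

We count bit operations on a random access machine, with quasi-linear integer multiplication and division~\cite{brzi}. Exponents are stored as integers, so there is no overflow or underflow. The notation $\Ot$ hides a polynomial in $\log(nLb/\delta)$. Matrices are multiplied by the classical method, except in section~\ref{sec.fast}.

It will be convenient to scale the computation to integers. We define
\begin{equation}\label{eq.int}
x_\ell=2^{b(\ell+1)+2}v_\ell,\qquad A_\ell=2^bW_\ell D_{\ell-1},\qquad\text{so that}\quad x_\ell=A_\ell x_{\ell-1}.
\end{equation}
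The matrix $A_\ell$ is integer, with $\norminf{A_\ell}\le2^{2b}$. The entries of $x_\ell$ are multiples of $4$, and $\norminf{x_\ell}<2^{3b(L+1)}$.

\subsection{Preliminaries}

We will use the following standard fact to test long integers for equality.

\begin{lemma}\label{lem.prime}
Consider a fixed set of $(nLb)^{O(1)}$ nonzero integers, each with $(nLb)^{O(1)}$ bits. At cost $\Ot(1)$ one can draw a prime $\pi$ with $O(\log(nLb/\delta))$ bits that, with probability at least $1-\delta/4$, divides none of them.
\end{lemma}

\begin{proof}
These integers have $(nLb)^{O(1)}$ prime factors in all, while there are $\Omega(2^\beta/\beta)$ primes with $\beta$ bits. Take for $\beta$ a large enough multiple of $\log(nLb/\delta)$, and test $O(\beta^2)$ random $\beta$-bit integers for primality.
\end{proof}

\paragraph{Condition number of the network.}
Let $J_{\ell j}=W_\ell D_{\ell-1}\cdots W_{j+1}D_j$ for $j<\ell$, and $J_{\ell\ell}=I$. With the activation pattern frozen, an error $r$ added to $v_j$ changes $v_\ell$ by $J_{\ell j}r$. The error in the product $W_jh_{j-1}$ is bounded by a multiple of $s_j=|W_j||h_{j-1}|$. We therefore define
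\begin{equation}\label{eq.kappa}
\kappa=\max_{\ell\ge1,\ (v_\ell)_i\ne0}\ \frac{\big(\sum_{j=1}^\ell|J_{\ell j}|s_j\big)_i}{|v_\ell|_i}\ \ge 1,
\end{equation}
with $\kappa=1$ if all the preactivations vanish. Bounding $|J_{\ell j}|$ by the product of the absolute values of its factors leads to products of local condition numbers, as in~\cite{efmr}. Definition \eqref{eq.kappa} retains the cancellation between layers. Since a nonzero $|v_\ell|_i$ is at least $2^{-b(\ell+1)}$, we always have $\log\kappa=O(Lb)$.

\subsection{The analysis}

We analyze a floating-point forward pass that checks its own accuracy. We assume for now that, once $D_1,\dots,D_{\ell-1}$ are known, we can tell which components of $v_\ell$ are zero.

Let $P\ge3b$, $u=2^{-P}$, and $Q=2^{3b}$. With $P+O(\log n)$ significant bits, an inner product of length at most $n+1$ is computed with an error at most $u$ times the sum of the absolute values of its terms~\cite[sect.~3.1]{high}. Let the vectors $\xi_\ell$ have independent entries, uniform in $\{1,\dots,Q\}$. Starting from $y_0=h_0$ and $z_0=0$, the \emph{pass in precision $P$} computes
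\[
y_\ell=\fl(W_\ell D_{\ell-1}y_{\ell-1}),\qquad
z_\ell=\fl(W_\ell D_{\ell-1}z_{\ell-1}+\xi_\ell\circ\sigma_\ell).
\]
Here $\sigma_\ell$ is $|W_\ell||D_{\ell-1}y_{\ell-1}|$ evaluated with upward rounding, which overestimates it by a factor at most $2$. Layer $\ell$ is \emph{accepted} if
\begin{equation}\label{eq.accept}
u|z_\ell|_i\le2^{-b-1}|y_\ell|_i\qquad\text{whenever }(v_\ell)_i\ne0.
\end{equation}
In that case the pass returns $(y_\ell)_i$ for these components and $0$ for the others, and it reads $D_\ell$ from the signs. Otherwise it stops.

For the analysis, define $y_\ell$ and $\sigma_\ell$ for all $\ell$ using the exact matrices $D_\ell$. They are then deterministic. The rounding error $r_j$ committed in $y_j$ satisfies $|r_j|\le u\sigma_j$, and the identity $y_\ell-v_\ell=\sum_jJ_{\ell j}r_j$ is exact. Hence
\begin{equation}\label{eq.E}
|y_\ell-v_\ell|\le uE_\ell,\qquad E_\ell:=\sum_{j=1}^\ell|J_{\ell j}|\sigma_j.
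\end{equation}

We next show that $z_\ell$ estimates $E_\ell$. Let $w_\ell=\sum_jJ_{\ell j}(\xi_j\circ\sigma_j)$. Its $i$th component is a linear form in at most $N$ of the random integers, and one of its coefficients is at least $(E_\ell)_i/N$ in absolute value. Once the other integers are fixed, the event $|w_\ell|_i<3(E_\ell)_i$ confines the remaining one to an open interval of length at most $6N$. By a union bound, except with probability $6N^2/Q$,
\begin{equation}\label{eq.good}
3E_\ell\le|w_\ell|\le QE_\ell,\qquad\ell=1,\dots,L.
\end{equation}

Assume \eqref{eq.good}, and assume by induction that the layers before $\ell$ were accepted and satisfy \eqref{eq.goal}. The pass has then used the exact matrices $D_j$. For $j\le\ell$, by \eqref{eq.accept} and $uQ\le1$, the rounding error committed in $z_j$ is at most
\[
u|W_j||D_{j-1}z_{j-1}|+uQ\sigma_j\le2\sigma_j.
\]
Thus $|z_\ell-w_\ell|\le2E_\ell$, and so
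\begin{equation}\label{eq.z}
E_\ell\le|z_\ell|\le2QE_\ell.
\end{equation}
Let $(v_\ell)_i\neq0$. If layer $\ell$ is accepted, then \eqref{eq.E}, \eqref{eq.z}, and \eqref{eq.accept} give $|y_\ell-v_\ell|_i\le2^{-b-1}|y_\ell|_i$. This implies \eqref{eq.goal} and completes the induction.

Conversely, the induction hypothesis gives $\sigma_j\le4s_j$ for $j\le\ell$, and so $(E_\ell)_i\le4\kappa|v_\ell|_i$. If $P\ge4b+5+\log\kappa$, then \eqref{eq.E} yields $|y_\ell|_i\ge|v_\ell|_i/2$, and \eqref{eq.z} yields
\[
u|z_\ell|_i\le16uQ\kappa|y_\ell|_i\le2^{-b-1}|y_\ell|_i.
\]
The layer is then accepted. We have proved the following result.

\begin{theorem}\label{thm.pass}
Under Model~\ref{model}, assume that zero preactivations are correctly identified. The pass in precision $P\ge3b$ costs $\Ot(n^2LP)$. Except with probability $6N^2/2^{3b}$, every layer that it accepts satisfies \eqref{eq.goal}, and it accepts all the layers if $P\ge4b+5+\log\kappa$.
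\end{theorem}

\subsection{Interpretation of the analysis and limits of precision assignment}\label{sec.example}

Theorem~\ref{thm.pass} shows that $O(b+\log\kappa)$ bits suffice, with no first order approximation. When $\kappa$ is huge, one may hope to do better by choosing a different precision for each inner product. The following example shows that this does not help in general.

Let $L$ be even and $h_0=2$. Use $h_\ell=\relu(h_{\ell-1}/2+1/2)$ for $\ell\le L/2$ and $h_\ell=\relu(2h_{\ell-1}-1)$ afterwards. Then $h_\ell=1+2^{-d_\ell}$ with $d_\ell=\min\{\ell,L-\ell\}$, and every inner product has condition number at most $3$. Suppose that the result of layer $\ell$ is rounded to $p_\ell\ge2$ significant bits, to nearest with ties to even. At the first layer where $p_\ell\le d_\ell$, the computed value becomes $1$. It then stays equal to $1$, whereas $h_L=2$. An accurate assignment must therefore satisfy
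\[
\sum_\ell p_\ell>\sum_\ell d_\ell=L^2/4.
\]
Thus small local condition numbers do not ensure accuracy, and even an assignment chosen with full knowledge of the exact values has a cost quadratic in the depth. To do better we must change what is recomputed.

\section{A mixed precision algorithm whose cost does not depend on conditioning}\label{sec.algo}

\subsection{Main principle}

Once their activation pattern is known, $k$ consecutive layers collapse into one matrix with entries of $O(kb)$ bits. Recomputing $kb$ digits through this matrix costs $\Ot(n^2kb)$, the same as one low precision pass through the $k$ layers.

We organize these matrices as in a binary indexed tree~\cite{fenw}. For $\ell\ge1$, let $k_\ell$ be the largest power of two that divides $\ell$, and define
\[
\ell^-=\ell-k_\ell,\qquad g_\ell=3bk_\ell,\qquad M_\ell=A_\ell A_{\ell-1}\cdots A_{\ell^-+1}.
\]
We call $\ell^-$ the parent of $\ell$. Then
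\begin{equation}\label{eq.tree}
x_\ell=M_\ell x_{\ell^-},\qquad \norminf{M_\ell}\le2^{g_\ell-1},\qquad g_{\ell^-}\ge2g_\ell\ \text{ if }\ell^-\ge1,\qquad \sum_{\ell=1}^Lg_\ell=\Ot(Lb).
\end{equation}
A layer $\ell\ge1$ has at most $\log L$ children. Its descendants, itself included, are the layers in $[\ell,\ell+k_\ell)$.

Layer $\ell$ will work with numbers of $O(g_\ell)$ bits. Half of the layers thus use the lowest precision, a quarter use twice as many bits, and so on. The difficulty is that the leading digits of $x_{\ell^-}$ may cancel in $M_\ell x_{\ell^-}$. The digits that matter can lie anywhere among $\Theta(Lb)$ positions. We will show that few positions matter, and that they can be found without computing the digits in between.

\subsection{The leading digits occupy few windows}

The next lemma rests on the pigeonhole argument of Siegel's lemma. Note that it makes no assumption on $x$.

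\begin{lemma}\label{lem.scales}
Let $x\in\R^n$ and let $H\ge1$ be an integer. The set
\[
\{\log|a^Tx|:\ a\in\Z^n,\ \norminf{a}\le H,\ a^Tx\ne0\}
\]
is covered by fewer than $2n$ intervals of length $\log(4nH+1)$.
\end{lemma}

\begin{proof}
Let $R=4nH$. Cover the set greedily by closed intervals, each having the largest uncovered element as its right endpoint. If $2n$ intervals are used, we obtain vectors $a_1,\dots,a_{2n}$ with
\[
0<|a_{j+1}^Tx|<|a_j^Tx|/(R+1).
\]
There are $(R+1)^{2n}$ sums $\sum_jc_ja_j$ with $c_j\in\{0,\dots,R\}$. Their entries are at most $2nRH=R^2/2$ in absolute value, so they take at most $(R^2+1)^n$ values. Two of them coincide, which gives a nontrivial integer relation $\sum_jc_ja_j=0$ with $|c_j|\le R$. If $j$ is the first index with $c_j\ne0$, then
\[
|a_j^Tx|\le R\sum_{i>j}|a_i^Tx|<R\,|a_j^Tx|\sum_{t\ge1}(R+1)^{-t}=|a_j^Tx|,
\]
a contradiction.
\end{proof}

\subsection{From exact values to windows: wrap-around accumulation}

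Let $\rnd(t)=\lfloor t+1/2\rfloor$. We define integer approximations of $2^{-e}x_\ell$ by $Z_0(e)=\rnd(2^{-e}x_0)$ and, for $\ell\ge1$,
\begin{align}
Y_\ell(e)&=\rnd\big(2^{-g_\ell}M_\ell\,Z_{\ell^-}(e-g_\ell)\big), && e\in g_\ell\Z,\label{eq.Y}\\
Z_\ell(e)&=\rnd\big(2^{\bar e-e}\,Y_\ell(\bar e)\big),\qquad\bar e=g_\ell\lfloor e/g_\ell\rfloor, && e\in\Z.\label{eq.Z}
\end{align}
These integers can be long, and we never form them. We let them wrap around a modulus, which is a power of two times a prime $\pi$. The power of two retains a window of digits, and the prime retains a fingerprint that also depends on all the digits above it.

\begin{lemma}\label{lem.window}
The vectors $Y_\ell(e)$ and $Z_\ell(e)$ differ from $2^{-e}x_\ell$ by at most $1$ in each component. Moreover, \eqref{eq.Y} determines $Y_\ell(e)$ modulo $\pi2^{3g_\ell}$ from $Z_{\ell^-}(e-g_\ell)$ modulo $\pi2^{4g_\ell}$, and \eqref{eq.Z} determines $Z_\ell(e)$ modulo $\pi2^{2g_\ell}$ from $Y_\ell(\bar e)$ modulo $\pi2^{3g_\ell}$.
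\end{lemma}

\begin{proof}
The error in $Z_0$ is at most $1/2$. By induction and \eqref{eq.tree}, the error in \eqref{eq.Y} is at most $2^{-g_\ell}\norminf{M_\ell}+1/2\le1$. In \eqref{eq.Z}, either $e=\bar e$ and $Z_\ell(e)=Y_\ell(e)$, or the error is at most $1/2+1/2$.

For the second claim, let $t\equiv t'\pmod{\pi2^w}$ and $0\le d\le w$. Then $2^{-d}t-2^{-d}t'$ is an integer multiple of $\pi2^{w-d}$, and hence so is $\rnd(2^{-d}t)-\rnd(2^{-d}t')$. We apply this with $d=g_\ell$ and with $d=e-\bar e<g_\ell$.
\end{proof}

Since $2g_{\ell^-}\ge4g_\ell$ when $\ell^-\ge1$, each layer supplies what its children need. The residues of $Z_0$ are obtained directly from $x_0$. We keep at layer $\ell$ a \emph{table} of the vectors $Y_\ell(e)\bmod\pi2^{3g_\ell}$. An entry is computed, recursively, the first time that it is requested, and it is then stored.

It remains to locate the leading digit of a component $(x_\ell)_i$. We say that this component is \emph{small at $e$} if $|Z_\ell(e)|_i\le1$. By Lemma~\ref{lem.window},
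\begin{equation}\label{eq.small}
|x_\ell|_i<2^e\quad\Longrightarrow\quad\text{small at }e\quad\Longrightarrow\quad|x_\ell|_i\le2^{e+1}.
\end{equation}
Being a multiple of $4$, the component is small at $0$ if and only if it is zero. It is always small at $2^\nu$, where $\nu=\lceil\log(3b(L+1))\rceil$. For a nonzero component, $\nu$ bisection steps on $[0,2^\nu]$ therefore find an integer $e$ such that it is small at $e$ but not at $e-1$. This does not require the test to be monotone. By \eqref{eq.small},
\begin{equation}\label{eq.exp}
2^{e-1}\le|x_\ell|_i\le2^{e+1}.
\end{equation}
With $f=e-b-1$, the number $2^fZ_\ell(f)_i$ approximates $(x_\ell)_i$ with an error at most $2^f\le2^{-b}|x_\ell|_i$. Since $|Z_\ell(f)|_i\le2^{b+2}+1$, the integer $Z_\ell(f)_i$ equals its residue of least absolute value modulo $\pi2^{2g_\ell}$.

\subsection{The algorithm}

Algorithm~\ref{alg} follows this procedure, except that it tests smallness modulo $\pi$.

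\begin{algorithm}[htbp]
\caption{ReLU network inference by recomputation of windows of digits}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $W_1,\dots,W_L$, $h_0$, $b$, and $\delta$ as in Model~\ref{model}.
\Statex \textbf{Output:} $\vh_1,\dots,\vh_L$.
\State Draw a prime $\pi$ as in Lemma~\ref{lem.prime}.
\For{$\ell=1,\dots,L$}
\State\label{line.M} Form $A_\ell$ and $M_\ell=A_\ell M_{\ell-1}M_{\ell-2}M_{\ell-4}\cdots M_{\ell-k_\ell/2}$ (for odd $\ell$, $M_\ell=A_\ell$).
\For{$i=1,\dots,n$}
\State Let $\textsc{Small}(e)$ mean that $Z_\ell(e)_i\equiv-1$, $0$, or $1\pmod\pi$, as read from the tables.
\If{$\textsc{Small}(0)$}
\State $(\vh_\ell)_i=0$.
\Else
\State Bisect $[0,2^\nu]$ to find $e$ with $\textsc{Small}(e)$ true and $\textsc{Small}(e-1)$ false.
\State $(\vh_\ell)_i=2^{f-b(\ell+1)-2}Z_\ell(f)_i$, where $f=e-b-1$.
\EndIf
\EndFor
\State Read $D_\ell$ from the signs of $\vh_\ell$.
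\EndFor
\end{algorithmic}
\end{algorithm}

We call \emph{ideal run} the run in which $\textsc{Small}(e)$ is replaced by the exact test $|Z_\ell(e)|_i\le1$. Its tests and outputs do not depend on $\pi$, and we have just seen that it is accurate. For a set $I$ of layers, let $S(I)$ be the set of exponents at which the searches at the layers of $I$ query $Z_\ell$ in the ideal run, including the final exponents $f$. Recursive requests are not counted in $S(I)$.

\begin{lemma}\label{lem.count}
If $I$ is the set of layers in $[s,s+K)$, where $s\ge0$ and $K\ge1$, then $S(I)$ is covered by $O(n\nu)$ intervals of length $3bK$.
\end{lemma}

\begin{proof}
For $\ell\in I$, each component of $x_\ell$ is of the form $a^Tx_s$, with $a\in\Z^n$ and $\norminf a\le H=2^{2bK}$. We have $\log(4nH+1)\le3bK$. By Lemma~\ref{lem.scales} and \eqref{eq.exp}, the results $e$ of all the bisections lie in $2n$ intervals of length $\lambda=3bK+2$.

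A search that ends at $e$ queries only $0$, $e-b-1$, and endpoints of dyadic intervals that contain $[e-1,e]$. These endpoints are $2^j\lceil e/2^j\rceil$ and $2^j\lceil e/2^j\rceil-2^j$, for $0\le j\le\nu$. Fix $j$, and let $e$ range over an interval of length $\lambda$. If $2^j\le\lambda$, then $2^j\lceil e/2^j\rceil$ stays in an interval of length $2\lambda$. Otherwise it takes at most two values. Each of the $2n$ intervals thus contributes $O(1)$ intervals of length $3bK$ for each $j$.
\end{proof}

\begin{theorem}\label{thm.window}
Under Model~\ref{model}, with probability at least $1-\delta/4$, Algorithm~\ref{alg} is accurate and costs $\Ot(n^3Lb)$.
\end{theorem}

\begin{proof}
The ideal run makes at most $N(\nu+1)$ tests. The actual run can depart from it only if, in one of these tests, $\pi$ divides a nonzero integer $Z_\ell(e)_i-t$ with $|t|\le1$. These integers have $O(Lb)$ bits and do not depend on $\pi$. By Lemma~\ref{lem.prime}, the two runs coincide with probability at least $1-\delta/4$. We assume that they do.

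A request to the table of layer $\ell$ originates in a search at a descendant of $\ell$, and then travels from child to parent. By \eqref{eq.Y} and \eqref{eq.Z}, each layer $j$ on the way lowers the exponent by less than $2g_j$. As $g_j$ at least doubles at each step, the requested exponent is within $4g_\ell$ of $S([\ell,\ell+k_\ell))$. It is also a multiple of $g_\ell$. By Lemma~\ref{lem.count} with $K=k_\ell$, every table has $O(n\nu)$ entries.

We charge three costs to layer $\ell$.
\begin{itemize}
\item Line~\ref{line.M} forms $A_\ell$ and performs $\log k_\ell$ matrix products on $O(g_\ell)$-bit numbers. It costs $\Ot(n^3g_\ell)$.
\item Each entry of its table takes one matrix--vector product modulo $\pi2^{4g_\ell}$. This costs $\Ot(n^2g_\ell)$, including the residues of $Z_0$ if $\ell^-=0$. The whole table costs $\Ot(n^3g_\ell)$.
\item Its table is read $O(n\nu)$ times by its own searches, and once for each entry in the table of a child. A read applies \eqref{eq.Z} and reduces the result, at cost $\Ot(ng_\ell)$. All the reads cost $\Ot(n^2g_\ell)$.
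\end{itemize}
We conclude by summing over $\ell$ with \eqref{eq.tree}.
\end{proof}

Combining this algorithm with the passes of section~\ref{sec.analysis} gives our main result.

\begin{theorem}\label{thm.main}
There is a randomized algorithm, which is not given $\kappa$, with the following property. For every network and input satisfying Model~\ref{model}, with probability at least $1-\delta$, it is accurate and costs
\[
\Ot\big(n^2L\,\min\{b+\log\kappa,\ nb\}\big).
\]
\end{theorem}

\begin{proof}
Run passes in precisions $P=3b,6b,12b,\dots$, as long as $P\le3nb$, until one of them accepts all the layers. If none does, run Algorithm~\ref{alg}.

To identify zeros, each pass also runs the recurrence \eqref{eq.int} modulo a random prime, drawn once, at cost $\Ot(n^2Lb)$. By Lemma~\ref{lem.prime}, this prime divides no nonzero $(x_\ell)_i$, except with probability $\delta/4$. There are at most $n$ passes, so Theorem~\ref{thm.pass} holds for all of them except with probability $6N^3/2^{3b}\le\delta/4$. Together with Theorem~\ref{thm.window}, this bounds the failure probability by $\delta$.

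In the absence of failure, the last pass has $P=O(\min\{b+\log\kappa,nb\})$, and the costs of the passes grow geometrically. Algorithm~\ref{alg} is called only after a pass with $P>3nb/2$ has stopped. In that case $nb=O(b+\log\kappa)$ by Theorem~\ref{thm.pass}, so its cost is also within the bound.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm.window} only uses that $A_\ell$ is an integer matrix with $O(b)$-bit entries, determined by the signs already computed. It therefore also covers leaky ReLU with a dyadic slope, threshold neurons, and $L$ steps of a recurrent network whose inputs arrive one at a time.
\end{remark}

\subsection{Acceleration by fast matrix multiplication}\label{sec.fast}

Two $n\times n$ matrices can be multiplied in $O(n^{2.38})$ operations~\cite{cowi}. An $n\times n$ matrix can be multiplied by an $n\times O(n^{0.31})$ matrix in $O(n^{2.01})$ operations~\cite{leur}. These algorithms are bilinear, and on $g$-bit integers each operation costs $\Ot(g)$. They apply directly to line~\ref{line.M}. They do not apply directly to the tables, whose entries are requested one at a time. However, Lemma~\ref{lem.count} also shows that most requests can be predicted from earlier ones.

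\begin{theorem}\label{thm.fast}
Under Model~\ref{model}, accurate inference is possible at cost $\Ot(n^{2.7}Lb)$, with probability at least $1-\delta$. If every nonzero $|v_\ell|_i$ lies between $2^{-O(b)}$ and $2^{O(b)}$, the cost can be reduced to $\Ot(n^{2.38}Lb)$.
\end{theorem}

\begin{proof}
Line~\ref{line.M} now costs $\Ot(n^{2.38}Lb)$ in total. Under the range assumption, \eqref{eq.int} shows that $O(1)$ intervals can replace the $2n$ intervals in the proof of Lemma~\ref{lem.count}. Each table then has $O(\nu)$ entries, which proves the second claim.

For the first claim, let $\rho=\Theta(n^{0.31})$ be a power of two, $\rho\ge2$. The $j$th \emph{page} of the table of $\ell$ consists of the $\rho$ entries with exponents in $[j\rho g_\ell,(j+1)\rho g_\ell)$. Let $I_\ell$ be the interval of the form $[t\rho k_\ell,(t+1)\rho k_\ell)$ that contains $\ell$. The layers that share both $k_\ell$ and $I_\ell$ form a \emph{group}. We fill the tables by two rules, which change neither the tests nor the outputs.
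\begin{enumerate}
\item[(a)] When a missing entry is requested, compute its whole page by one matrix product.
\item[(b)] As soon as $M_\ell$ is formed, compute by one matrix product all the pages whose indices occur in the tables of earlier layers of its group.
\end{enumerate}

We claim that every exponent selected for the table of $\ell$ is within $3\rho g_\ell$ of $S(I_\ell)$. We argue by induction, in the order in which exponents are selected. Rule (b) preserves the claim. Rule (a) is triggered by a request for some $Z_\ell(e)$, and it selects exponents within $\rho g_\ell$ of $e$. Either $e\in S(I_\ell)$, or $e+g_j$ was selected at a child $j$. In the latter case $I_j\subset I_\ell$ and $g_j\le g_\ell/2$, so the distance to $S(I_\ell)$ is at most $3\rho g_j+g_j+\rho g_\ell\le3\rho g_\ell$. This proves the claim. By Lemma~\ref{lem.count} with $K=\rho k_\ell$, a whole group uses only $O(n\nu)$ page indices.

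Rule (b) thus multiplies $M_\ell$ by a matrix with $O(n\nu\rho)$ columns, at cost $\Ot(\rho n^{2.38}g_\ell)$. The reads of the table of $\ell$ cost $\Ot(\rho n^2g_\ell)$. Over all the layers, these costs sum to $\Ot(n^{2.69}Lb)$.

The table of $\ell$ does not change after layer $\ell+k_\ell-1$, which precedes the next layer of its group. Rule (a) is therefore used at most once per page index in each group, at cost $\Ot(n^{2.01}g_\ell)$. Consider the layers with $k_\ell=k$. If $\rho k\le L$, they form $O(L/(\rho k))$ groups, and rule (a) costs $\Ot(n^{3.01}Lb/\rho)=\Ot(n^{2.7}Lb)$ on them. If $\rho k>L$, they form one group. This group uses $O(1)$ page indices, because $S(I_\ell)\subset[-b-1,2^\nu]$ and $2^\nu=O(\rho g_\ell)$, so rule (a) costs $\Ot(n^{2.01}Lb)$ on it. There are at most $1+\log L$ values of $k$.
\end{proof}

\section{Conditional lower bounds}\label{sec.lower}

We now show that accurate inference solves problems that are believed to be hard. In both reductions, the network packs many counts into the digits of one neuron and then reads one of them. The reading is done by the tent map, a familiar ReLU construction~\cite{telg}. A ReLU layer can copy, halve, double, or add nonnegative numbers, and we use this freely.

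\begin{lemma}\label{lem.digit}
Let $q\ge3$ and $T\ge1$ be integers, and $\zeta=2^{-q}$. Let $F=\sum_{j\ge0}c_j\zeta^j$, where the $c_j$ are nonnegative integers with sum at most $2^{q-3}$. Suppose that a neuron holds $\widehat F\ge0$ with $|\widehat F-F|\le\zeta^T/8$. Then $O(qT)$ further ReLU layers of width $3$, with weights in $\frac14\Z\cap[-4,4]$, output $1$ if $c_T>0$ and $0$ otherwise.
\end{lemma}

\begin{proof}
For $0\le y\le1/2$, we have $2\relu(y)-4\relu(y-1/4)=\dist(2y,\Z)$. Halve $\widehat F$ $q$ times, which brings it into $[0,1/2]$. Apply the above map $qT$ times, and then double $q$ times. The result is $t=2^q\dist(2^{q(T-1)}\widehat F,\Z)$.

The number $2^{q(T-1)}F$ is an integer plus $\zeta(c_T+\theta)$, where $0\le\theta\le1/8$ and $\zeta(c_T+\theta)\le1/8$. Hence $|t-c_T-\theta|\le1/8$. It follows that $t\le1/4$ if $c_T=0$, and $t\ge7/8$ otherwise. We output $\relu(4t-1)-\relu(4t-2)$.
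\end{proof}

\paragraph{The case of ReLU activations.}
The next reduction controls the width, the depth, and the condition number separately.

\begin{theorem}\label{thm.tri}
Let $1\le r\le\min\{n,m\}$ and $q=3+\lceil\log(mn^2r^2)\rceil$. Given $m$ tripartite graphs with parts of sizes $n$, $n$, and $r$, one can build in time $\Ot(n^2m)$ a ReLU network and an input with width $O(n)$, depth $O(mq)$, and $\log\kappa=O(rq)$. They satisfy Model~\ref{model} with $\delta=1/3$ and $b=O(q)$. The output is $1$ if one of the graphs contains a triangle, and $0$ otherwise.
\end{theorem}

\begin{proof}
Let $X_t\in\{0,1\}^{n\times r}$, $B_t\in\{0,1\}^{n\times n}$, and $C_t\in\{0,1\}^{r\times n}$ be the adjacency blocks of the $t$th graph, and let $G=\sum_tC_tB_tX_t$. The trace of $G$ is the total number of triangles. The entries of $G$ sum to at most $mn^2r^2\le2^{q-3}$. The network has three phases.

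First, from the input $1$, it builds $p=(\zeta,\zeta^2,\dots,\zeta^r)^T$ in $O(qr)$ layers, by halving. Second, for each $t$, three layers compute $X_tp$, then $B_tX_tp$, and then add $C_tB_tX_tp$ to $r$ accumulators. Meanwhile $p$ is copied along. The accumulators end up holding $Gp$. Third, at most $qr$ layers of halvings and one summation produce
\[
F=\sum_{i=1}^r\zeta^{r-i}(Gp)_i=\sum_{i,j}G_{ij}\,\zeta^{r-i+j}.
\]
The coefficient of $\zeta^r$ is the trace of $G$, and we apply Lemma~\ref{lem.digit} with $T=r$. The width is $n+2r+1$, and the depth is $O(m+qr)$.

It remains to bound $\kappa$. The first and third phases have $O(qr)$ layers, with weights in $\frac14\Z$. These layers have norm $O(1)$, except for the summation, which has norm $r$. The second phase has weights in $\{0,1\}$, and a path through it uses the edges of at most one graph. Any product of its consecutive weight matrices therefore has norm $(nm)^{O(1)}$. Consequently all the $|J_{\ell j}|$ and $s_j$ are bounded by $2^{O(qr)}$, and all the preactivations are integer multiples of $2^{-O(qr)}$. By \eqref{eq.kappa}, $\log\kappa=O(qr)$.
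\end{proof}

Theorem~\ref{thm.main} evaluates these networks at cost $\Ot(n^2mr)$, which is the number of potential triangles up to logarithmic factors.

\begin{corollary}\label{cor.tri}
Fix $\lambda>0$ and $0<\gamma\le\min\{1,\lambda\}$, and let $m=\lceil n^\lambda\rceil$ and $r=\lceil n^\gamma\rceil$. Suppose that an algorithm evaluates the networks of Theorem~\ref{thm.tri} at cost $O((n^2mr)^{1-\eps})$ for some $\eps>0$, with error probability at most $1/3$. Then building such networks and calling this algorithm detects triangles in graphs with $V$ vertices in randomized time $O(V^{3-\eps'})$, for some $\eps'>0$.
\end{corollary}

\begin{proof}
Choose $n$ so that $nm=\Theta(V)$. Cover the triples of vertices by $O(V^3/(n^2r))$ boxes of size $n\times n\times r$, and treat $m$ boxes with each network. Repeat each evaluation $O(\log V)$ times and take the majority. The total cost is $\Ot\big(V^3(r^{-1}+(n^2mr)^{-\eps})\big)$.
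\end{proof}

The Boolean matrix multiplication conjecture states that no combinatorial algorithm detects triangles in time $O(V^{3-\eps'})$; see~\cite{wiwi} for the equivalence of the two problems. As usual, ``combinatorial'' is an informal term that excludes Strassen-like matrix products. In this sense, the exponents in \eqref{eq.law} are optimal. The case $\gamma<1$ shows that the factor $\log\kappa$ must be paid while it is below $n$. The case $\gamma=1$ shows that the ceiling $n$ cannot be lowered.

\paragraph{The case of curved activations.}
We rely on the Direct-OR theorem of Abboud, Bringmann, Hermelin, and Shabtay~\cite{abhs}, in the following form. Consider $m$ instances of Subset Sum, each with $O(\log m)$ nonnegative integers and a target $O(m)$. Under the strong exponential time hypothesis (SETH), for every $\eps>0$, no algorithm decides in time $O(m^{2-\eps})$ whether at least one of them is solvable. For randomized algorithms, SETH is understood in its randomized form.

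\begin{theorem}\label{thm.seth}
Let $\phi$ be of class $C^3$ near a dyadic rational $\theta$, with $\phi''(\theta)\ne0$, and assume that $\phi''(\theta)$ can be computed to $P$ bits in time quasi-linear in $P$. Consider networks of depth $L$ and width $O(\log L)$ in which each neuron applies either $\relu$ or $\phi$, and whose output is exactly $0$ or $1$. Under SETH, for every $\eps>0$, no algorithm computes this output in time $O(L^{2-\eps})$. This holds with weights and inputs in a finite set of dyadic rationals that depends only on $\phi$.
\end{theorem}

The assumptions hold for $\phi=\tanh$ and $\theta=1$~\cite[Chap.~4]{brzi}. With ReLU neurons alone, the same networks cost $\Ot(L)$ by Theorem~\ref{thm.window}.

\begin{proof}
Let the $t$th instance have target $T_t$ and integers $a_{t1},\dots,a_{td}$, where we pad with zeros to a common length $d=O(\log m)$. Let $T=O(m)$ be at least $m$ and at least every $T_t$, and replace the integers larger than $T$ by zero. Put $q=3+d+\lceil\log m\rceil$, $\zeta=2^{-q}$, and
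\[
F=\sum_{t=1}^m\zeta^{T-T_t}\prod_{i=1}^d(1+\zeta^{a_{ti}}).
\]
As a polynomial in $\zeta$, $F$ has nonnegative integer coefficients with sum $m2^d\le2^{q-3}$. The coefficient of $\zeta^T$ is positive if and only if some instance is solvable. By Lemma~\ref{lem.digit}, it suffices to approximate $F$ within $\zeta^T/8$. We assume that $m$ is large.

We multiply small numbers by a second difference of $\phi$, as in~\cite{ltr}. Choose $\alpha=\pm2^j$, $j\in\Z$, such that $\mu=\alpha\phi''(\theta)\in(1/2,1]$. For small $y,y'>0$, two layers compute
\begin{align*}
y\otimes y'&:=\alpha\big(\phi(\theta+y+y')-\phi(\theta+y)-\phi(\theta+y')+\phi(\theta)\big)\\
&\phantom{:}=\alpha\int_0^y\!\!\int_0^{y'}\phi''(\theta+s+s')\,ds'\,ds=\mu yy'\exp\big(O(y+y')\big).
\end{align*}
Let $P=2qT$ and $\eta=2^{-P}$. Let $C\ge4$ be a constant such that the argument of this exponential is at most $C\eta$ in absolute value when $y,y'\le4\eta$. We say that a number \emph{represents $w>0$ in degree $k$} if it equals
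\[
\mu^{-1}\eta^kw\exp(\tau),\qquad|\tau|\le C(2k-1)\eta.
\]
Adding two representations of the same degree represents the sum. Applying $\otimes$ to two representations represents the product, in the sum of the degrees, provided that both are at most $4\eta$. This proviso will always hold, because the degrees will be $O(\log^2m)$, with $w\le1$ in degree one and $w\le2^q\le1/\eta$ in higher degrees.

Let $K=\lceil\log(T+1)\rceil$. The network first loads $P$ fractional bits of $\mu^{-1}$, one per layer, by Horner's rule. With $O(P)$ layers of halvings, it then obtains the number $\eta$, as well as representations in degree one of $1$ and of $\zeta^{2^j}$ for $0\le j<K$. These $K+2$ numbers are copied along.

For $0\le a\le T$, a product of $K$ of these representations, selected by the bits of $a$, represents $\zeta^a$ in degree $K$. Adding the one for $a=0$ represents $1+\zeta^a$. Each term of $F$ is thus represented in degree $\Delta=(d+1)K$, using $O(\Delta)$ layers and $O(1)$ working neurons. We accumulate the $m$ terms, apply $\otimes$ to the sum and to $\eta$, and double the result $(\Delta+1)P$ times. This gives $\widehat F=F\exp(O(\Delta\eta))$, and so
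\[
|\widehat F-F|=O(2^q\Delta\,\zeta^{2T})\le\zeta^T/8.
\]
The width is $K+O(1)$, and the depth is $L=O(m\Delta+\Delta P)=O(m\log^3m)$. The network can be written down in time quasi-linear in $m$. Evaluating it in time $O(L^{2-\eps})$ would therefore contradict the Direct-OR theorem.
\end{proof}

\section{Conclusion: limitations and open questions}\label{sec.concl}

We have studied the cost of componentwise accurate inference as a function of the width, the depth, and the conditioning. For ReLU networks, Theorem~\ref{thm.main} bounds the cost per weight by $\Ot(\min\{b+\log\kappa,nb\})$, with high probability. By Corollary~\ref{cor.tri}, the principle that precision should follow the condition number is conditionally optimal among combinatorial algorithms until $\log\kappa$ reaches the width. Beyond that point, recomputing windows of digits through merged layers makes further ill conditioning free, up to logarithmic factors. Under SETH, this saturation is lost once curved activations are allowed.

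These results have several limitations.
\begin{itemize}
\item Algorithm~\ref{alg} improves on a floating-point pass only when $\log\kappa$ exceeds $nb$. This requires a depth larger than the width, as in a recurrent network run on a long sequence.
\item The bounds hide logarithmic factors, and we report no experiments. They do not decide between 8-bit and 16-bit accumulation on a given device.
\item The algorithms can fail with probability $\delta$ without detecting it.
\item The lower bounds rest on conjectures, and Theorem~\ref{thm.seth} uses ReLU neurons alongside the curved ones.
\end{itemize}

They also leave some questions open.
\begin{itemize}
\item Can the worst-case exponent $2.7$ of Theorem~\ref{thm.fast} be lowered to that of matrix multiplication?
\item Can the bound \eqref{eq.law} be achieved deterministically?
\item Can the global quantity $\log\kappa$ be replaced by an average over the inner products, so as to benefit from the differences between components observed in~\cite{efmr}?
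\end{itemize}

\end{document}
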